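# Bayesian Object Identification with Many Features: Optimality of Simple Selection Is Undecidable

Claude

*Autonomous unpublished manuscript*

One of $b$ observations (variants), presented in uniformly random order, is regular and has to be found. A simple selector scores each variant separately and picks the highest score. Ritter and Gallegos asked when this entails no loss and gave sufficient conditions. We show that there is no effective necessary and sufficient condition if the variants consist of $n$ independent, identically distributed features and $n$ is unbounded. For three variants on a finite alphabet with rational probabilities, it is undecidable whether simple selectors attain the Bayesian error probability for every $n$. For two variants, this is decidable. For four variants from a nonsingular Gaussian linear model, we ask whether simple selectors attain the Bayesian error exponent. Along a certain circle of covariance matrices, they do so on a nowhere dense compact set of nearly full measure. In one fixed affine family of covariance matrices with computable coefficients, the question is undecidable at rational parameter values.

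## 1. INTRODUCTION

This paper is concerned with the limits of the theory of object identification introduced by Ritter and Gallegos [10]. In that theory, $b$ observations, called variants, arrive in unknown order. One of them, the regular variant, is a correct measurement of an object. The others are spurious and may depend on it. The position of the regular variant is to be estimated.

The Bayesian selector examines all variants jointly. A *simple selector* evaluates, at each variant separately, the density of the regular variant with respect to some reference measure. Under a uniform prior, it then picks the largest value. The central question of [10] is when some reference measure makes this rule optimal. That paper derives sufficient conditions from exchangeability and detailed balance, and gives a counterexample with cyclic preferences. In the Gaussian linear model, its conditions become matrix identities, which the authors note are not necessary.

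It is natural to look for a complete criterion. We consider variants made of $n$ independent, identically distributed features, allow arbitrary reference measures on the space of feature vectors, and prove three results.

(i) For four jointly normal variants with nonsingular covariance, attainment of the Bayesian error exponent can depend on Diophantine properties of the covariance matrix. With four-dimensional features, there is a circle of models on which it holds on a nowhere dense set of nearly full measure. Hence no first-order formula built from polynomials, exponentials and logarithms characterizes it (Theorem 3.7, Corollary 3.8).

(ii) In a suitable fixed dimension, the same property is undecidable. The input is a rational unit vector of $\mathbb R^4$, which selects a covariance matrix from one fixed affine family with computable coefficients (Theorem 4.3).

(iii) For three variants on a finite alphabet with rational probabilities, some of which may vanish, it is undecidable whether simple selectors attain the exact Bayesian error for all $n$. Three is the least such number (Proposition 5.1, Theorem 5.3).

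In (i) and (ii), the ratio of the best simple error to the Bayesian error is either polynomially bounded or exponentially large in $n$. The regular variant is $N(-e,I)$, all irregular variants are $N(e,I)$, and the correlations may be taken arbitrarily weak.

The mechanism is as follows. A score cannot decrease all the way round a cycle, so simple selection fails if the perturbations can carry a sample mean round a cycle with sufficiently high probability at each step. In our Gaussian models, one perturbation writes a vector into the sample mean, two others rotate and shrink it, and the first reads it again. We tune the model so that this exponentially small signal decides the matter, however long the cycle is.

Section 2 relates selection errors to cycles. Section 3 constructs the Gaussian models, and Section 4 encodes the word problem for groups in them. Section 5 treats finite alphabets.

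Later work on variants, such as [5], deals with parameter estimation. We know of no earlier undecidability result for selection. Computability limits in hypothesis testing have been studied by Leshem [8], whose example on error exponents builds a program into a distribution on an infinite alphabet. Our models have finitely many parameters. The closest precedents come from switched linear systems. Kozyakin [7] showed that their stability is not a semialgebraic property, and Blondel and Tsitsiklis [4] proved the undecidability theorem used in Section 5. The use of free rotation groups and of a block shift to encode undecidable problems appears in Blondel, Jeandel, Koiran and Portier [3], and quaternions were so used by Bell and Potapov [1]. The conversion of a word problem into an orbit problem follows Mihailova's construction; see [9, Chap. IV].

*General notation.* We write $1..b$ for $\{1,\dots,b\}$, $\|\cdot\|$ for Euclidean and operator norms, $|w|$ for the length of a word, and $\Phi$ for the standard normal distribution function. A real number is *computable* if an algorithm approximates it to any prescribed accuracy.

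## 2. SELECTION FROM MANY FEATURES

### 2.1. The Statistical Model

Let $E$ be a finite set or $\mathbb R^d$, and let $Z=(Z_1,\dots,Z_b)$ be a random element of $E^b$. Take $n$ independent copies of $Z$ and collect their $j$th components in the variant $Z_j^{(n)}\in E^n$. We observe the $b$ variants in an independent, uniformly random order and must locate the regular one, $Z_1^{(n)}$. Let $\mathrm{err}_B(n)$ be the least error probability of any selector.

A *score* is a measurable function $\varphi:E^n\to\mathbb R$. It defines the selector $\operatorname{argmax}_h\varphi(x_h)$, ties being broken by lot. These are exactly the simple selectors of [10]. Indeed, if $P_1$ is the law of $Z_1^{(n)}$, then $e^{\varphi}$ is a density of $P_1$ with respect to the $\sigma$-finite measure $e^{-\varphi}P_1$. Let $\mathrm{err}_S(n)$ be the infimum of the error probability over all scores.

### 2.2. Definition: Optimality

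Simple selection is *optimal for $n$ features* if $\mathrm{err}_S(n)=\mathrm{err}_B(n)$. We do not require a simple selector to reproduce the ties of the Bayesian selector. Simple selection is *asymptotically optimal* if $\mathrm{err}_S(n)\le e^{o(n)}\,\mathrm{err}_B(n)$.

### 2.3. Notation

Let $e\in\mathbb R^d$ be a unit vector, and let $Z$ be jointly normal with
$$Z_1\sim N(-e,I),\qquad Z_j\sim N(e,I),\qquad S_j=\operatorname{Cov}(Z_j,Z_1),\qquad \|S_j\|<\tfrac12\quad(j\in2..b).$$
The *cost* of a step of type $j$ from $u$ to $u'$ is
$$c_j(u,u')=\frac12\begin{pmatrix}u+e\\u'-e\end{pmatrix}^{T}\Sigma_j^{-1}\begin{pmatrix}u+e\\u'-e\end{pmatrix},\qquad \Sigma_j=\begin{pmatrix}I&S_j^T\\S_j&I\end{pmatrix}.$$
A *cycle* consists of points $u_s\in\mathbb R^d$ and types $j_s\in2..b$, indexed by $s\in\mathbb Z/L\mathbb Z$, $L\ge1$. It is *cheap* if $c_{j_s}(u_s,u_{s+1})<1$ for all $s$.

### 2.4. Lemma

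*Assume the setting of 2.3.*

(a) *If there is a cheap cycle, then $\mathrm{err}_S(n)\ge e^{-rn}$ for some $r<1$ and all large $n$.*

(b) *If there is none, then $\mathrm{err}_S(n)\le Cn^{d-1}e^{-n}$ for some $C$ and all $n$.*

*Proof.* (a) By repeating the cycle, we may assume $L\ge3$. Let $c<1$ be its largest cost. There is a normal vector $(Y_s)$ with $Y_s\sim N(u_s,I)$, $\operatorname{Cov}(Y_{s+1},Y_s)=S_{j_s}$, and nonadjacent components uncorrelated, because the off-diagonal part of this covariance matrix has norm less than 1. Take $n$ independent copies.

Given a score $\varphi$, put $A=\{(x,x'):\varphi(x)\le\varphi(x')\}$. At least one of the $L$ pairs $(Y_s^{(n)},Y_{s+1}^{(n)})$ always lies in $A$. So, for some $s$, this has probability at least $1/L$. That pair and $(Z_1^{(n)},Z_{j_s}^{(n)})$ are normal with the same covariance, and their means have Mahalanobis distance at most $\sqrt{2nc}$. The Neyman–Pearson lemma gives
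$$P\big[(Z_1^{(n)},Z_{j_s}^{(n)})\in A\big]\ge\Phi\big(\Phi^{-1}(1/L)-\sqrt{2nc}\big)=e^{-nc+o(n)}.$$
On this event the selector errs with conditional probability at least $1/2$. The bound does not depend on $\varphi$.

(b) The sets $\{c_j\le1\}$ are compact. Given $n$, we may therefore choose a grid of cubes so fine that $c_j(u,u')\le1-1/n$ implies $c_j([u],[u'])<1$, where $[u]$ is the center of the cube containing $u$. Draw an arrow between two centers if some step from the first to the second costs less than 1. This graph has finitely many arrows and no directed cycle.

Let $\varphi(x)$ be the length of the longest path starting at $[\bar x]$, where $\bar x$ is the sample mean. An error requires $c_j(\bar Z_1,\bar Z_j)>1-1/n$ for some $j$. Since $2n\,c_j(\bar Z_1,\bar Z_j)$ has the law $\chi^2_{2d}$, each of these events has probability $e^{1-n}\sum_{i<d}(n-1)^i/i!$. ∎

## 3. A DIOPHANTINE CONDITION IN THE GAUSSIAN LINEAR MODEL

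### 3.1. Notation

Fix orthogonal $k\times k$ matrices $U_2,U_3$, with $U_2$ symmetric, and a unit vector $v_0\in\mathbb R^k$. The parameter of our family is a unit vector $v\in\mathbb R^k$. Let $d=k+2$. In $\mathbb R^d=\mathbb R\times\mathbb R^k\times\mathbb R$, put
$$e=(1,0,0),\qquad f=\frac{(0,v_0,1)}{\sqrt2},\qquad g=\frac{(0,v,-1)}{\sqrt2},\qquad O_j=\operatorname{diag}(0,U_j,1).$$
Thus $O_2,O_3$ act orthogonally on $e^\perp$. For constants $\kappa,\alpha,\beta$, define
$$S_2=\kappa O_2,\qquad S_3=\kappa O_3,\qquad S_4=\alpha ee^T+\beta(fe^T-eg^T).$$
The model $\mathcal M(v)$ has $b=4$ and
$$Z\sim N\big((-e,e,e,e),W\big),\qquad W=\begin{pmatrix}I&S_2&S_3^T&S_4^T\\S_2&I&S_3^T&S_4^T\\S_3&S_3&I&0\\S_4&S_4&0&I\end{pmatrix}.\tag{1}$$
The matrix $W$ is an affine function of $v$. It is positive definite if all $\|S_j\|<1/3$, and $\mathcal M(v)$ is then a Gaussian linear model in the sense of [10, Sect. 4].

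For a possibly empty word $w=(j_1,\dots,j_t)$ over $\{2,3\}$, write $U_w=U_{j_t}\cdots U_{j_1}$, and define $O_w$ likewise. We shall use
$$\gamma(w):=\langle O_wf,g\rangle=-\tfrac14\|U_wv_0-v\|^2\le0.\tag{2}$$

### 3.2. Lemma

*Let $0<\kappa<1/3$. If $|\alpha|+|\beta|$ is small enough then, for all $v$ and $n$,*
$$\Phi(-\sqrt{2n})\le\mathrm{err}_B(n)\le18e^{-n}.$$

*Proof.* Reveal the positions of variants 3 and 4. Since $W$ is invariant under the exchange of blocks 1 and 2, it remains to test between two equiprobable normal laws with covariance $W$. Their mean difference is $\Delta=(2e,-2e,0,0)$. We have $W\Delta=\Delta$ and $\|\Delta\|^2=8$, so the error of this test is $\Phi(-\sqrt{2n})$.

For the upper bound, estimate the whole permutation by maximum likelihood. The error in the regular position is at most $\sum_{\pi(1)\ne1}e^{-nB_\pi}$, a sum of 18 terms. Here
$$B_\pi=\tfrac18\Delta_\pi^T\overline W^{-1}\Delta_\pi+\tfrac12\log\frac{\det\overline W}{\sqrt{\det W\det W_\pi}}$$
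is the Bhattacharyya distance between $Z$ and $(Z_{\pi(1)},\dots,Z_{\pi(4)})$. The latter has covariance $W_\pi$, the difference of the means is $\Delta_\pi$, and $\overline W=(W+W_\pi)/2$.

If $\pi(4)=4$ or $S_4=0$, then $\Delta_\pi^T\overline W\Delta_\pi=\|\Delta_\pi\|^2=8$, and the first term is at least 1 by the Cauchy–Schwarz inequality. The second term is nonnegative, and positive unless $W_\pi=W$. If $\pi(4)\neq4$ and $S_4=0$, then $W_\pi\ne W$, because $Z_4$ is the only variant uncorrelated with all others. By continuity, $B_\pi>1$ for these $\pi$ whenever $\|S_4\|$ is small. ∎

For the rest of this section, $\kappa>0$ is below a sufficiently small absolute constant and $0<\delta\le\kappa^3$. **All constants in $O(\cdot)$, and all constants $C$ in 3.3–3.6, are absolute.** Let $r^*=\frac12+O(\kappa^2)$ be the smaller root of $2r-\kappa^2r^2=1$.

For $j\in\{2,3\}$ and $z,z'\perp e$, inversion of $\Sigma_j$ gives
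$$c_j(ye+z,\,y'e+z')=1+y-y'+\frac{y^2+y'^2}{2}+\frac{\|z\|^2+\|z'\|^2-2\kappa\langle z',O_jz\rangle}{2(1-\kappa^2)}.\tag{3}$$
The next lemma provides a path that tends to the origin. Equation (4) says that each of its steps costs exactly 1, and (5) is a stationarity condition.

### 3.3. Lemma

*There are positive sequences $(x_s)_{s\ge0}$, $(a_s)_{s\ge0}$ with $x_0=\delta$ such that*
$$a_s-a_{s+1}=\frac{a_s^2+a_{s+1}^2}{2}+\frac{x_s^2+x_{s+1}^2-2\kappa x_sx_{s+1}}{2(1-\kappa^2)}\qquad(s\ge0),\tag{4}$$
$$(1-a_s)(x_s-\kappa x_{s-1})+(1+a_s)(x_s-\kappa x_{s+1})=0\qquad(s\ge1).\tag{5}$$
*With $r_s=x_s/(\kappa x_{s-1})$, they satisfy*
$$r_s=\tfrac12+O(\kappa^2),\qquad r_s\le r^*,\qquad \delta(\kappa/3)^s\le x_s\le\delta\kappa^s,\tag{6}$$
$$\frac{\kappa^2}{18}x_s^2\le a_s-\frac{x_s^2}{2}\le C\kappa^2x_s^2.\tag{7}$$
*If $\kappa,\delta$ are rational, all terms are computable.*

*Proof.* Take as unknowns $r_s\in[1/3,r^*]$, $s\ge1$, and $B_s\in[0,1]$, $s\ge0$. Put $x_s=\delta\kappa^sr_1\cdots r_s$ and $a_s=B_sx_s^2$. Then (5) and (4) read
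$$r_s=\frac{1-a_s}{2-\kappa^2(1+a_s)r_{s+1}},$$
$$B_s=\frac12+\frac{\kappa^2(1-r_{s+1})^2}{2(1-\kappa^2)}+\kappa^2r_{s+1}^2B_{s+1}+\frac{x_s^2}{2}\big(B_s^2+\kappa^4r_{s+1}^4B_{s+1}^2\big).$$
Both right sides are $\frac12+O(\kappa^2)$. The first decreases in $a_s$, so it is at most $1/(2-\kappa^2r^*)=r^*$. Thus they define a self-map of our set of sequences.

In the supremum norm, $x_s^2$ has Lipschitz constant at most $2s\delta^2\kappa^{2s}=O(\delta^2)$. Hence the map has Lipschitz constant $O(\kappa^2)\le1/2$. Its fixed point satisfies (4)–(7); the lower bound in (7) uses $1-r_{s+1}\ge1/3$.

If $\kappa,\delta$ are rational, start the iteration at $r_s=B_s=1/2$. Each coordinate of the $i$th iterate is obtained by finitely many rational operations and lies within $2^{-i}$ of its limit. ∎

### 3.4. The Choice of $\alpha$ and $\beta$

Put
$$p_1=1-a_0,\qquad p_2=\frac{x_0-\kappa x_1}{1-\kappa^2}=\delta\big(1+O(\kappa^2)\big),\qquad\theta=\frac1{p_1(1+a_0)-\delta p_2}=1+O(\delta^2).$$
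Define $\beta$ and $\alpha$ by
$$\theta(\beta p_1-p_2)=\delta,\qquad\theta(p_1-\alpha p_1-\beta p_2)=1+a_0.\tag{8}$$
They depend only on $\kappa$ and $\delta$, and $\beta=O(\delta)$, $\alpha=O(\delta^2)$. In particular, $\Sigma_4^{-1}=I+O(\delta)$.

Let $u^-=a_0e+\delta g$ and $u^+=-a_0e+\delta f$. By (8), $\Sigma_4$ maps $\theta(p_1e-p_2g,\,-p_1e-p_2f)$ to $(u^-+e,\,u^+-e)$. Together with the definition of $\theta$, this yields
$$\nabla c_4(u^-,u^+)=\theta(p_1e-p_2g,\,-p_1e-p_2f),\qquad c_4(u^-,u^+)=1.\tag{9}$$

For a word $w=(j_1,\dots,j_t)$ over $\{2,3\}$ and $s\in0..t$, put
$$f_s=O_{j_s}\cdots O_{j_1}f,\qquad g_s=O_{j_{s+1}}^T\cdots O_{j_t}^Tg.$$
These are unit vectors in $e^\perp$ with $\langle f_s,g_s\rangle=\gamma(w)$. The *path of $w$* superposes a tail leaving $u^+$ and a tail arriving at $u^-$:
$$u_s=(a_{t-s}-a_s)e+x_sf_s+x_{t-s}g_s,\qquad s\in0..t.\tag{10}$$
Its endpoints are
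$$u_0=u^++a_te+x_tg_0,\qquad u_t=u^--a_te+x_tf_t.\tag{11}$$

### 3.5. Lemma

*Let $(u_s)$, $(u'_s)$ be the paths of words $w,w'$ of lengths $t,t'$.*

(a) *For $0\le s<t$,*
$$c_{j_{s+1}}(u_s,u_{s+1})-1\ge-a_sa_{t-s}-a_{s+1}a_{t-s-1},$$
*with equality if $\gamma(w)=0$.*

(b) *With $D(w)=\theta p_2|\gamma(w)|x_t-(a_t-x_t^2/2)$,*
$$c_4(u_t,u_0')-1=D(w)+D(w')+O(\delta)(x_t^2+x_{t'}^2).$$

*Proof.* (a) Insert (10) in (3). By (4), the terms belonging to either tail alone cancel. The mixed terms are
$$-a_sa_{t-s}-a_{s+1}a_{t-s-1}+\gamma(w)\,\frac{\kappa x_sx_{t-s-1}}{1-\kappa^2}\,\big(r+r'-\kappa^2rr'-1\big),$$
where $r=r_{s+1}$ and $r'=r_{t-s}$. The last bracket increases in $r$ and $r'$ and vanishes at $r=r'=r^*$. So it is nonpositive, as is $\gamma(w)$.

(b) Expand the quadratic function $c_4$ about $(u^-,u^+)$, using (9) and (11). The linear terms are $-\theta\big(p_1a_t+p_2\gamma(w)x_t\big)$ and the same expression for $w'$. The quadratic term is $\big(\frac12+O(\delta)\big)(x_t^2+a_t^2+x_{t'}^2+a_{t'}^2)$. Now use $\theta p_1=1+O(\delta^2)$ and $a_s\le x_s^2\le\delta^2$. ∎

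### 3.6. Lemma

*If $|\gamma(w)|\ge(6\kappa)^{|w|+1}$ for every word $w$ over $\{2,3\}$, then there is no cheap cycle.*

*Proof.* By (3), steps of types 2 and 3 cost at least $1+y-y'$. Summation shows that a cycle using only these types is not cheap.

Now fix a cyclic sequence of types that contains a 4. The 4's cut it into possibly empty words $w$. Below, $\sum_w$ runs over these words with multiplicity, and $t=|w|$. Put
$$\mu_s=\prod_{i>s}\frac{1-a_i}{1+a_i},\qquad\text{so that}\qquad\mu_{s-1}=1+O(x_s^2)\quad(s\ge1).$$
Give weight $\mu_s\mu_{t-1-s}$ to the step from position $s$ to $s+1$ within a word, and weight $\mu_0/\theta$ to every step of type 4. All weights lie in $[1/2,2]$. Let $\Lambda$ be the weighted sum of the quantities $\text{cost}-1$, regarded as a function of all points of the cycle. It suffices to show that $\Lambda>0$ everywhere.

Each $\Sigma_j^{-1}$ is at least $I/2$, and each point occurs once as the start and once as the end of a step. So the Hessian of $\Lambda$ is at least $I/2$, and
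$$\min\Lambda\ge\Lambda(\mathbf u)-\|\nabla\Lambda(\mathbf u)\|^2\tag{12}$$
for every $\mathbf u$. We take for $\mathbf u$ the concatenation of the paths (10). Each word is adjacent to a step of type 4 at both ends. Lemma 3.5, (6) and (7) therefore give
$$\Lambda(\mathbf u)\ge\delta^2\sum_w\Big(|\gamma(w)|(\kappa/3)^t-C\kappa^2(t+1)\kappa^{2t}\Big).\tag{13}$$
We next bound the gradient at each point $u_s$ of a path. Write $\partial_1,\partial_2$ for the gradients of a cost in its two arguments.

*Interior points, $0<s<t$.* Put $a=a_s$, $a'=a_{t-s}$. The incoming and outgoing weights are $\lambda(1-a)(1+a')$ and $\lambda(1+a)(1-a')$, with a common factor $\lambda=O(1)$. Differentiating (3) and using (5), we find the gradient
$$-2\lambda\left[aa'(a'-a)\,e+\frac{a'(1+a)(x_s-\kappa x_{s+1})f_s+a(1+a')(x_{t-s}-\kappa x_{t-s+1})g_s}{1-\kappa^2}\right].$$
Its norm is $O(\delta^3\kappa^t)$.

*Endpoints, $t\ge1$.* Let $t'$ be the length of the next word and $u_0'$ the first point of its path. By (6), $x_t-\kappa x_{t-1}=-x_t(1+O(\kappa^2))$. Hence (3), (9) and (11) give
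$$\partial_2c_{j_t}(u_{t-1},u_t)=-(p_1e-p_2g)-x_tf_t+O(\kappa^2x_t),$$
$$\partial_1c_4(u_t,u_0')=\theta(p_1e-p_2g)+x_tf_t+O\big(\delta(x_t+x_{t'})\big).$$
The weights are $\mu_0\mu_{t-1}=\mu_0(1+O(x_t^2))$ and $\mu_0/\theta$. The leading terms cancel, and the gradient at $u_t$ is $O(\kappa^2(x_t+x_{t'}))$.

At $u_0$, the leading terms are $(p_1e+p_2f)-x_tg_0$ and $-\theta(p_1e+p_2f)+x_tg_0$, with the same weights. The same bound follows, with $t'$ now the length of the preceding word.

*Empty words.* The single point lies between two steps of type 4. Its gradient is
$$\frac{\mu_0}{\theta}(\delta-\theta p_2)(f+g)+O(\delta^2)=O(\kappa^2\delta).$$

Altogether, $\|\nabla\Lambda(\mathbf u)\|^2\le C\kappa^4\delta^2\sum_w(t+1)\kappa^{2t}$. With (12), (13) and $t+1\le2^t$, we obtain
$$\min\Lambda\ge\delta^2\sum_w(\kappa/3)^t\Big(|\gamma(w)|-C\kappa^2(6\kappa)^t\Big).$$
This is positive by hypothesis once $C\kappa<6$. ∎

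### 3.7. Theorem

*Let $U_2,U_3,v_0$ be as in 3.1, and let $0<\varepsilon<1$. There are arbitrarily small computable numbers $\kappa,\alpha,\beta$ such that all models $\mathcal M(v)$ are nonsingular and have the following properties. Let $\mathcal O$ be the set of unit vectors $v$ for which simple selection is asymptotically optimal.*

(a) *The set $\mathcal O$ is closed. The ratio $\mathrm{err}_S(n)/\mathrm{err}_B(n)$ is at most a constant times $n^d$ if $v\in\mathcal O$, and grows at least exponentially if $v\notin\mathcal O$.*

(b) *No vector $U_wv_0$ belongs to $\mathcal O$.*

(c) *If $\|v-U_wv_0\|\ge\varepsilon^{|w|+1}$ for all words $w$ over $\{2,3\}$, then $v\in\mathcal O$.*

*Proof.* Choose a small rational $\kappa\le\varepsilon^2/24$. Then choose a rational $\delta\le\kappa^3$ so small that Lemma 3.2 applies to the numbers $\alpha,\beta$ of (8). They are computable by Lemma 3.3.

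By Lemmas 2.4 and 3.2, the ratio grows at least exponentially if there is a cheap cycle, and is at most a constant times $n^d$ otherwise. A cheap cycle remains cheap under a small change of $v$. This proves (a).

If $v=U_wv_0$, then $\gamma(w)=0$. Close the path of $w$ by a step of type 4. Its other steps cost less than 1 by Lemma 3.5(a). By Lemma 3.5(b), (7) and $\delta\le\kappa^3$,
$$c_4(u_t,u_0)-1\le\big(-\kappa^2/9+O(\delta)\big)x_t^2<0.$$
So the cycle is cheap, which proves (b).

Under the hypothesis of (c), formula (2) gives $|\gamma(w)|\ge(\varepsilon^2/4)^{|w|+1}\ge(6\kappa)^{|w|+1}$, and Lemma 3.6 applies. ∎

### 3.8. Corollary

*Let $b=d=4$ and $0<\varepsilon\le1/2$.*

(a) *There is a circle of nonsingular models (1) on which simple selection is asymptotically optimal exactly on a compact, nowhere dense set of normalized measure at least $1-\varepsilon$.*

(b) *The set of positive definite $16\times16$ matrices $W$ for which simple selection is asymptotically optimal under $N((-e,e,e,e),W)$ is not definable in any o-minimal expansion of the real field. In particular, no first-order formula in $+,\cdot,<,\exp,\log$ and real constants describes it.*

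*Proof.* Take $k=2$, $U_2=I$, and for $U_3$ a rotation by an irrational multiple of $2\pi$. The closed set $\mathcal O$ misses the dense orbit $\{U_3^iv_0:i\ge0\}$. It contains every $v$ with $\|v-U_3^iv_0\|\ge\varepsilon^{i+1}$ for all $i\ge0$. The excluded arcs have total normalized measure at most $\sum_i\varepsilon^{i+1}/2\le\varepsilon$. This proves (a).

If the set in (b) were definable, $\mathcal O$ would be a finite union of points and arcs, contradicting (a). The real field with exponentiation is o-minimal by Wilkie's theorem [12]. ∎

## 4. UNDECIDABILITY FOR GAUSSIAN VARIANTS

We now choose $U_2,U_3$ so that membership in the orbit of $v_0$ is undecidable. To apply Theorem 3.7(c), we must also keep the nonmembers quantitatively away from the orbit.

### 4.1. Notation

Let $\Gamma$ be the group generated by the unit quaternions $q_1=(3+4\mathbf i)/5$ and $q_2=(3+4\mathbf j)/5$. They act by conjugation on $\mathbb R^3$ as rotations about perpendicular axes, through an angle with cosine $-7/25$. Two such rotations generate a free group whenever the cosine is rational and different from $0,\pm\frac12,\pm1$ [11]. Hence $\Gamma$ is free on $q_1,q_2$.

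An element $h\in\Gamma$ of reduced length $|h|$ has coordinates in $5^{-|h|}\mathbb Z$. Thus
$$\|h-h'\|\ge5^{-\max(|h|,|h'|)}\qquad(h\ne h').\tag{14}$$

By the Novikov–Boone theorem and the Higman–Neumann–Neumann embedding theorem, some finitely presented group on two generators has an undecidable word problem [9, Chap. IV]. So we may fix $h_1,\dots,h_m\in\Gamma$ such that membership in their normal closure $H$ is undecidable.

### 4.2. Lemma

*There are a constant $C$ and an algorithm which, given $h\in\Gamma$, finds $h^*\in hH$ such that*
$$\|h^*-h'\|\ge5^{-4C(|h'|+1)}\qquad\text{for all }h'\in\Gamma\setminus\{h^*\}.$$

*Proof.* We use nested intervals, as in the usual construction of badly approximable numbers. Fix a cyclically reduced $z\in H\setminus\{1\}$ and put $C=8|z|+1$. For $R\in\{1,4,16,\dots\}$, call an integer $i$ *$R$-bad* if
$$\|hz^i-h'\|<\tfrac12\,5^{-CR}$$
for some $h'\in\Gamma$ with $|h'|\le R$. This can be checked by a finite computation.

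Suppose that $i,i'$ are $R$-bad with witnesses $h',h''$, and that $|i-i'|\le8R$. Then $h'z^{i'-i}$ and $h''$ have length at most $CR$ and distance less than $5^{-CR}$. They coincide by (14), so $|i-i'|\le|z^{i'-i}|\le2R$. Among $8R$ consecutive integers, the $R$-bad ones therefore lie in a run of at most $3R$. We can thus find $2R=8(R/4)$ consecutive integers among them that are not $R$-bad.

Let $R_0$ be the least power of 4 with $R_0\ge|h|$. Start with $1..8R_0$ and make this selection for $R=R_0,R_0/4,\dots,1$. We obtain an integer $i$ that is bad at none of these scales. Put $h^*=hz^i$, so that $|h^*|\le CR_0$.

If $|h'|\le R_0$, the least scale $R\ge|h'|$ satisfies $R\le4|h'|+1$, and $\|h^*-h'\|\ge\frac125^{-CR}$. If $|h'|>R_0$ and $h'\ne h^*$, then (14) gives $\|h^*-h'\|\ge5^{-C|h'|}$. Both bounds imply the claim. ∎

### 4.3. Theorem

*There are a dimension $d$ and an affine map $q\mapsto W(q)$, with computable coefficients, from $\mathbb R^4$ to the symmetric $4d\times4d$ matrices, with the following properties.*

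(a) *$W(q)$ is positive definite for every unit vector $q$.*

(b) *No algorithm decides, given a rational unit vector $q$, whether simple selection among four variants with joint law $N((-e,e,e,e),W(q))$ is asymptotically optimal.*

*Proof.* Let $G_1,\dots,G_{m+2}$ be the following orthogonal maps of the quaternions: conjugation by $q_1$ and by $q_2$, and left multiplication by $h_1,\dots,h_m$. The group they generate preserves $H$ and contains left multiplication by every conjugate of $h_i^{\pm1}$. So its orbit of 1 is $H$. Each $G_i^{\pm1}$ increases reduced length by at most $C_0=\max(2,|h_1|,\dots,|h_m|)$.

Let $\mathbb R^k$ consist of $2(m+2)$ blocks $\mathbb R^4$. Let $U_3$ shift the blocks cyclically. Let $U_2$ map block $2i-1$ to block $2i$ by $G_i$, and back by $G_i^{-1}$. Then $U_2$ is symmetric and orthogonal. Put $v_0=(1,0,\dots,0)$, with the quaternion 1 in the first block.

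Every $U_wv_0$ has exactly one nonzero block, which is an element of $H$ of length at most $C_0|w|$. Conversely, shifts allow us to apply any $G_i^{\pm1}$ at any time. So $(h,0,\dots,0)$ is of the form $U_wv_0$ for every $h\in H$.

Apply Theorem 3.7 with $\varepsilon=5^{-4CC_0}$, where $C$ comes from Lemma 4.2. Let $W(q)$ be the covariance matrix of $\mathcal M(v)$ for $v=(q,0,\dots,0)$. Given $h\in\Gamma$, compute the rational unit vector $q=h^*$.

If $h\in H$, then $q\in H$, and $v\notin\mathcal O$ by Theorem 3.7(b). If $h\notin H$, then $q\notin H$, and
$$\|v-U_wv_0\|\ge5^{-4C(C_0|w|+1)}\ge\varepsilon^{|w|+1}$$
for every $w$. This follows from Lemma 4.2 if the nonzero block of $U_wv_0$ is the first, and otherwise the distance is $\sqrt2$. Hence $v\in\mathcal O$ by Theorem 3.7(c). An algorithm as in (b) would thus decide membership in $H$. ∎

## 5. EXACT OPTIMALITY ON FINITE ALPHABETS

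In this section $E$ is finite, so the infimum defining $\mathrm{err}_S(n)$ is attained. For two variants, optimality for all $n$ reduces to Kolmogorov's cycle condition from the theory of reversible chains.

### 5.1. Proposition

*Let $b=2$, and let $P$ be the law of $Z$. Simple selection is optimal for every $n$ if and only if*
$$\prod_sP(x_s,x_{s+1})=\prod_sP(x_{s+1},x_s)\tag{15}$$
*for every cyclic sequence of distinct letters. For rational $P$, this is decidable.*

*Proof.* Draw an arrow from $x\in E^n$ to $y\in E^n$ if $P^{\otimes n}(x,y)>P^{\otimes n}(y,x)$. A score is optimal if and only if it strictly decreases along all arrows. Such a score exists if and only if the graph is acyclic.

If (15) holds, it holds for all closed walks in $E$, since these decompose into simple cycles. It then holds for all closed walks in $E^n$, coordinate by coordinate, and there is no directed cycle. If (15) fails for a sequence of length $L$, its cyclic shifts, in one of the two directions, form a directed cycle in $E^L$. ∎

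For three variants we use the following known result: *no algorithm decides whether a given finite family of nonnegative rational square matrices has a product with spectral radius greater than 1.* Indeed, by Blondel and Tsitsiklis [4] (see also [6, Chap. 2]), it is undecidable whether the joint spectral radius of such a family is at most 1. By Berger and Wang [2], it exceeds 1 if and only if some product has spectral radius greater than 1.

### 5.2. Lemma

*Nonnegative $m\times m$ matrices $A_1,\dots,A_K$ have a product with spectral radius greater than 1 if and only if there is a cyclic sequence of indices $k_s$ and nonzero, nonnegative integer vectors $v_s$ such that*
$$v_{s+1}(i)<(A_{k_s}v_s)(i)\qquad\text{whenever }v_{s+1}(i)>0.\tag{16}$$

*Proof.* Given such a sequence of length $L$, there is $\lambda>1$ with $A_{k_s}v_s\ge\lambda v_{s+1}$ for all $s$. The product round the cycle has spectral radius at least $\lambda^L$.

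Conversely, let $A_{k_{L-1}}\cdots A_{k_0}$ have spectral radius $\lambda^L>1$, and let $v_0\ge0$ be a corresponding Perron vector. The vectors $v_{s+1}=A_{k_s}v_s/\lambda$ are nonzero, close up, and satisfy (16). Approximate their positive entries by rationals and clear denominators. ∎

### 5.3. Theorem

*No algorithm decides, given a finite set $E$ and a rational probability distribution on $E^3$, whether simple selection among three variants is optimal for every $n$.*

*Proof.* Let $A_1,\dots,A_K$ be nonnegative rational $m\times m$ matrices. We first express (16) by a machine that moves $n$ tokens.

*The machine.* Its registers are $0,X_1,\dots,X_m,Y_1,\dots,Y_m$. A configuration consists of a state and an assignment of each token to a register. Write $\#r$ for the number of tokens in register $r$.

For each $k\in1..K$ and each nonempty $J\subseteq1..m$, there is a chain of $2|J|$ states. They carry, one each, the tests
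$$\#Y_i>0,\qquad\sum_{i'}A_k(i,i')\,\#X_{i'}-\#Y_i>0\qquad(i\in J).$$
After clearing denominators, the test of a state $q$ reads $\sum_r\tau(q,r)\,\#r>0$ with integers $\tau(q,r)$.

A transition along a chain moves no token. From the last state of any chain there is a transition to the first state of any chain $(k',J')$. It moves the tokens in $Y_i$ to $X_i$, for all $i$, and lets each other token move freely to one of the registers $0$ and $Y_i$, $i\in J'$.

A *run* is a sequence of configurations that follows the transitions and passes the test at every state. A periodic run yields (16): take for $v_s$ the $X$-counts and for $v_{s+1}$ the $Y$-counts in the $s$th chain. Conversely, (16) yields an infinite run as soon as $n\ge\max_s\sum_i(v_s(i)+v_{s+1}(i))$. Since there are finitely many configurations, it also yields a periodic run.

*The model.* Number the transitions $1..M$. The letters of $E$ are a symbol $*$ and the triples $(q,r,l)$ of a state, a register and a *level* $l\in0..M+1$. Define two matrices on $E\setminus\{*\}$, whose only nonzero entries are
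$$K_2\big((q,r,0),(q,r,1)\big)=2^{\tau(q,r)},\qquad K_2\big((q,r,l),(q,r,l+1)\big)=1\quad(l\in1..M),$$
$$K_3\big((q,r,1),(q,r,0)\big)=1,\qquad K_3\big((q,r,l+1),(q',r',0)\big)=1.$$
The last entry is present when transition $l\in1..M$ leads from $q$ to $q'$ and allows a token to go from $r$ to $r'$. Give weight $K_2(x,y)$ to $(x,y,*)$, weight $K_3(x,y)$ to $(x,*,y)$, and weight zero to all other triples. Normalization yields a rational law for $Z$.

The regular variant never contains $*$, so we give the lowest score to all words containing $*$. If both irregular variants contain $*$, no error occurs. Otherwise the observation consists of $*^n$ and two $*$-free words $x,y$. Their posterior odds of being regular are $F(x,y):F(y,x)$, where
$$F(x,y)=\prod_{i=1}^nK_2(x_i,y_i)+\prod_{i=1}^nK_3(x_i,y_i).$$
Draw an arrow $x\to y$ if $F(x,y)>F(y,x)$. As in Proposition 5.1, simple selection is optimal for $n$ features if and only if this graph is acyclic.

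*Cycles and runs.* Every arrow either raises all levels by one or resets all levels to zero. A cycle must contain a reset, so the letters of each word on it have a common level. Among such words, the arrows are exactly the following.

1. For $l\in1..M$, a word at level $l$ points to its copy at level $l+1$.
2. For $l\in1..M$, a word at level $l+1$ points to the level-0 words obtained by executing transition $l$. All letters must carry the initial state of that transition, and all receive its final state.
3. A word $((q_i,r_i,0))_i$ points to its copy at level 1 if $\sum_i\tau(q_i,r_i)>0$. The arrow is reversed if this sum is negative.

A reversed arrow of the third kind ends at a word with no outgoing arrow, so it lies on no cycle. A cycle therefore consists of rounds in which a configuration passes its test, climbs to some level, and executes a transition. It gives a periodic run, and every periodic run gives a cycle.

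By Lemma 5.2, simple selection fails to be optimal for some $n$ if and only if some product of the $A_k$ has spectral radius greater than 1. This is undecidable. ∎

### 5.4. Discussion

(a) For a fixed $n$, optimality on a finite alphabet is a finite problem. Theorem 5.3 therefore shows that the least $n$ at which simple selection fails, when it does, has no computable bound in terms of the model.

(b) Sufficient conditions such as those of [10] remain useful. But every decidable sufficient condition misses some optimal models in the class of Theorem 5.3, and some asymptotically optimal models in the family of Theorem 4.3.

(c) The numbers $\alpha,\beta$ in Theorem 4.3 are fixed and are not part of the input. The result thus does not rest on the undecidability of equality between computable reals. They are, however, finely tuned. We do not know whether the theorem holds with entirely rational covariance matrices, or with three Gaussian variants.

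## REFERENCES

1. P. Bell and I. Potapov, Reachability problems in quaternion matrix and rotation semigroups, *Inform. and Comput.* **206** (2008), 1353–1361.
2. M. A. Berger and Y. Wang, Bounded semigroups of matrices, *Linear Algebra Appl.* **166** (1992), 21–27.
3. V. D. Blondel, E. Jeandel, P. Koiran, and N. Portier, Decidable and undecidable problems about quantum automata, *SIAM J. Comput.* **34** (2005), 1464–1473.
4. V. D. Blondel and J. N. Tsitsiklis, The boundedness of all products of a pair of matrices is undecidable, *Systems Control Lett.* **41** (2000), 135–140.
5. M. T. Gallegos and G. Ritter, Parameter estimation under ambiguity and contamination with the spurious model, *J. Multivariate Anal.* **97** (2006), 1221–1250.
6. R. Jungers, "The Joint Spectral Radius: Theory and Applications," Springer, Berlin, 2009.
7. V. S. Kozyakin, Algebraic unsolvability of problem of absolute stability of desynchronized systems, *Automat. Remote Control* **51** (1990), 754–759.
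8. A. Leshem, Computability limits of sequential hypothesis testing, arXiv:2605.02501, 2026.
9. R. C. Lyndon and P. E. Schupp, "Combinatorial Group Theory," Springer, Berlin, 1977.
10. G. Ritter and M. T. Gallegos, Bayesian object identification: variants, *J. Multivariate Anal.* **81** (2002), 301–334.
11. S. Świerczkowski, A class of free rotation groups, *Indag. Math. (N.S.)* **5** (1994), 221–226.
12. A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, *J. Amer. Math. Soc.* **9** (1996), 1051–1094.
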